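\documentclass[10pt, reqno, oneside]{amsart}
\usepackage{amssymb, microtype}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\ev}{\mathrm{E}}
\newcommand{\balpha}{\bar{\alpha}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\sqed}{\hfill$\square$}

\begin{document}

\title[The level adjustment for permutation inference]{The sharp level adjustment for permutation\\ inference with few treated clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I determine how far the nominal level of the two-sample permutation test must be lowered to control size when clusters are arbitrarily heterogeneous and one group is much smaller than the other. With $m$ treated and $n$ control clusters, I find the logarithm of the best adjusted level, including its constant, for all sequences with $m\to\infty$ and $n/m\to\infty$. The answer has a phase transition at $n=m^{3/2}$ and, for normal data, a second one at $n=m^2$. I also find the exact polynomial rate for fixed $m$ and give explicit adjustments that are valid at all sample sizes. Many of the simulated adjustments in the literature do not control size. Once the test is adjusted correctly, additional control clusters reduce its power and it no longer detects effects of order $m^{-1/2}$.
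\end{abstract}

\maketitle

\section{Introduction}
Policies often reach a few states, schools, or firms and leave many others untreated. A common way to assess such a policy is to compute one estimate per cluster, take the difference of the treated and control averages, and compare it with the differences obtained by relabeling the clusters. This permutation test is exact if the estimates are exchangeable, but it can reject far too often if their variances differ. \citet{hagemann2019b} proposes to restore validity by running the test at a lower level $\balpha$, chosen so that the rejection probability is at most $\alpha$ under every configuration of variances. He finds the size of the test at its most extreme critical value. At all other critical values he approximates $\balpha$ by a random search, whose accuracy he notes is not guaranteed. In this paper, I determine $\balpha$ analytically in unbalanced designs, where the adjustment matters most.

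The main result is a formula for $\log\balpha$. Let $m$ and $n$ be the sizes of the smaller and the larger group, and let $z$ be the $1-\alpha$ quantile of the standard normal distribution. If $m\to\infty$ and $n/m\to\infty$, then $\log(1/\balpha)$ is asymptotically equal to the following:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}\hline
 & symmetric data & normal data\\ \hline
$n\ll m^{3/2}$ & $z^2n/(2m)$ & $z^2n/(2m)$\\
$m^{3/2}\ll n\le m^2$ & $z\sqrt m\log(n/m^{3/2})$ & $z\sqrt{2m\log(n/m^{3/2})}$\\
$n>m^2$ & $z\sqrt m\log(n/m^{3/2})$ & $z\sqrt{m/\log m}\,\log(n/m)$\\ \hline
\end{tabular}
\end{center}
\smallskip
Theorem~\ref{t:main} also covers the transition at $n\asymp m^{3/2}$. The scales are unrestricted, and the symmetric case requires no moments. For fixed $m$, the adjusted level decays like an integer power of $n$, which I identify.

These results have three practical consequences. First, I give explicit adjustments that provably control size for every $m$, $n$, and $\alpha$. Second, the table of \citet{hagemann2019b} cannot be relied on: at the 5\% level, 23 of its 36 entries lead to a size of at least 6.25\%. Third, the correct adjustment is costly. I find the smallest effect that the adjusted test can detect in homogeneous normal data. It grows with the number of control clusters, and it is at least of order $m^{-1/4}$ once $n\ge m^{3/2}$.

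It has long been known that permutation tests are sensitive to unequal variances in unbalanced samples. \citet{romano1990} computes the limiting rejection probability for two fixed distributions, and \citet{janssen1997} and \citet{chungromano2013} show that studentization removes the distortion in that setting. \citet{hagemann2019a} proves asymptotic validity for heterogeneous clusters in balanced designs. For few treated clusters, \citet{conleytaber2011} rely on homogeneity, and \citet{fermanpinto2019} and \citet{mackinnonwebb2020} document what goes wrong without it. These papers do not determine the worst case over all heterogeneity. Tests that are valid for arbitrary variances include the $t$ test of \citet{im2016} and the sign-change tests of \citet{crs2017} and \citet{halkiewicz2026}, none of which permutes treatment labels. To my knowledge, the only earlier worst-case result for the permutation test in unbalanced designs is Hagemann's theorem at the extreme critical value.

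My proofs write the permutation $p$-value as an average over all ways of matching treated clusters with controls. Averaging over matchings goes back to \citet{hoeffding1963}, and \citet{hagemann2023} uses it to combine sign-change tests. The finite-sample bounds combine this representation with the diameter theorem of \citet{kleitman1966}, the reverse hypercontractivity of \citet{borell1982} and \citet{morss2006}, and a pairwise comparison argument like that of \citet{barber2021}. The main theorem uses exponential tilting, as in saddlepoint approximations to permutation tests \citep{robinson1982}, and treats the largest scales separately, as in \citet{servedio2007}.

Two cases remain only partly solved. For fixed $m$ and $n$, and for sequences along which $n/m$ stays bounded, I obtain upper and lower bounds on $\balpha$ but not its value.

Throughout, $\Phi$ is the standard normal distribution function and $z_p=\Phi^{-1}(1-p)$. I write $a\sim b$ if $a/b\to1$, $a\ll b$ if $a/b\to0$, and $a\asymp b$ if $a/b$ is bounded away from zero and infinity. Proofs are in the appendix.

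\section{Size with finitely many heterogeneous variables}\label{s:finite}
This section bounds the size of the permutation test from both sides at fixed sample sizes.

Let $X=(X_1,\dots,X_q)$ with $q=m+n$. The first $m$ entries are treated and the others are controls. I assume $m\le n$, which loses nothing because the groups can be exchanged after replacing $X$ by $-X$. The one-sided permutation $p$-value of the difference in means is
\[
\hat p(X)=\binom qm^{-1}\biggl|\Bigl\{J\subset\{1,\dots,q\}:|J|=m,\ \sum_{k\in J}X_k\ge\sum_{k\le m}X_k\Bigr\}\biggr|,
\]
and the test with cutoff $p$ rejects if $\hat p(X)\le p$.

I consider two null hypotheses. The \emph{normal class} $\cN$ consists of all laws with independent $X_k\sim N(\mu,\sigma_k^2)$ and $\sigma_k>0$. To define the second class, call an injective map $\tau$ from $\{1,\dots,m\}$ to $\{m+1,\dots,q\}$ a \emph{matching} and let
\[
D^\tau=(X_i-X_{\tau(i)})_{i\le m}.
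\]
The \emph{symmetric class} $\cS$ consists of all laws under which the distribution of each $D^\tau$ is invariant to changing the signs of any of its entries.

The class $\cS$ contains all independent variables that are symmetric about a common point, and therefore contains $\cN$. It also contains all exchangeable vectors and all sums of two independent vectors of these types. One example is a completely randomized experiment with arbitrary fixed untreated outcomes and iid treatment effects that are symmetric about zero, with the units listed in random order within groups.

For $\cP\in\{\cN,\cS\}$, define the size and the best adjusted level by
\[
S_\cP(p)=\sup_{P\in\cP}P\bigl(\hat p(X)\le p\bigr),\qquad
\balpha_\cP=\sup\{p\in[0,1):S_\cP(p)\le\alpha\}.
\]
Every cutoff below $\balpha_\cP$ controls size and no cutoff above it does. Clearly $\balpha_\cS\le\balpha_\cN$. The quantity that \citet{hagemann2019b} tabulates is $\balpha_\cN$.

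A few highly variable clusters in the smaller group already force a substantial adjustment, with or without studentization.

\begin{proposition}[Lower bound on size]\label{p:lower}
For $1\le k\le m$,
\[
S_\cN\biggl(\binom mk\Big/\binom qk\biggr)\ge2^{-k}.
\]
If $m\ge2$, the same bound holds for the permutation test based on the studentized statistic $(\bar X_1-\bar X_0)/(s_1^2/m+s_0^2/n)^{1/2}$, where $\bar X_1,s_1^2$ and $\bar X_0,s_0^2$ are the sample means and variances of the treated and control groups.
\end{proposition}

The upper bounds require two more definitions. For $0\le d<m$, let $\kappa_\cP(d)$ be the supremum over $\cP$ and $\tau$ of the probability that the $d+1$ smallest entries of $D^\tau$ have a positive sum. Let $K=J\cap\{1,\dots,m\}$, where $J$ is a uniformly random $m$-subset of $\{1,\dots,q\}$. Thus $K$ is the set of treated clusters that keep their label, and $|K|$ is hypergeometric. Put
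\[
\Delta_\rho=\max_{0\le k\le m}\bigl\{P(\Bin(m,\rho)\ge k)-P(|K|\ge k)\bigr\}.
\]

\begin{theorem}[Upper bounds on size]\label{t:upper}
Let $1\le m\le n$ and $\cP\in\{\cN,\cS\}$.

\textup{(i)} For integers $0\le d<m$ and $1\le j\le\binom n{d+1}$,
\[
S_\cP\biggl(j\Big/\binom qm\biggr)\le\frac{\kappa_\cP(d)}{1-(j-1)/\binom n{d+1}}.
\]
Moreover,
\begin{equation}\label{eq:kappa}
\kappa_\cN(d)\le\kappa_\cS(d)=
\begin{cases}
P\bigl(\Bin(m,\frac12)\le d/2\bigr),& d\text{ even},\\[2pt]
P\bigl(\Bin(m-1,\frac12)\le(d-1)/2\bigr),& d\text{ odd}.
\end{cases}
\end{equation}

\textup{(ii)} For $0<p<1$ and $0<\rho\le1/2$,
\[
S_\cP(p)\le(2p+\Delta_\rho)^{\rho/(1-\rho)},
\]
and $\Delta_\rho=0$ whenever $\rho\le\binom qm^{-1/m}$.
\end{theorem}

The case $j=1$, $d=0$ of part (i) is the bound $2^{-m}$ of \citet[Theorem 2.1]{hagemann2019b}. Part (i) is most useful for small $m$ and part (ii) for large $m$. Because $\binom qm^{1/m}\le eq/m$, part (ii) and Proposition~\ref{p:lower} with $k=1$ imply
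\[
\tfrac12\alpha^{eq/m}\le\balpha_\cS\le\balpha_\cN\le m/q,\qquad 0<\alpha<1/2.
\]
At a fixed level, the adjusted level therefore tends to zero if and only if $n/m\to\infty$. The next section determines how fast.

\section{The level adjustment with few treated clusters}\label{s:rate}
In this section, I find the rate at which $\balpha$ vanishes and then derive the power of the adjusted test. The level $\alpha\in(0,1/2)$ is fixed and $z=z_\alpha$.

For $x\ge0$, define
\[
h_\cS(x)=x\arsinh x-\sqrt{1+x^2}+1,\qquad
h_\cN(x)=\sup_{\theta\ge0}\bigl\{\theta x-e^{\theta^2/2}+1\bigr\},
\]
and let
\begin{equation}\label{eq:L}
L_\cP=
\begin{cases}
\dfrac{m^2}n\,h_\cP\Bigl(\dfrac{zn}{m^{3/2}}\Bigr)&\text{if $\cP=\cS$, or if $\cP=\cN$ and $n\le m^2$},\\[10pt]
z\sqrt{\dfrac m{\log m}}\,\log\dfrac nm&\text{if $\cP=\cN$ and $n>m^2$}.
\end{cases}
\end{equation}

\begin{theorem}[Sharp level adjustment]\label{t:main}
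If $m\to\infty$ and $n/m\to\infty$, then for $\cP\in\{\cN,\cS\}$,
\[
\balpha_\cP=\exp\bigl\{-(1+o(1))L_\cP\bigr\}.
\]
To this order of approximation, it is least favorable for the controls to be constant and for the treated variables to be iid, with a symmetric two-point distribution if $\cP=\cS$ and a normal distribution if $\cP=\cN$.
\end{theorem}

\begin{remarks}
(i)~Both $h_\cS(x)$ and $h_\cN(x)$ are equivalent to $x^2/2$ as $x\to0$. As $x\to\infty$, $h_\cS(x)\sim x\log x$ and $h_\cN(x)\sim x\sqrt{2\log x}$. This gives the table in the introduction.

(ii)~The transitions have a simple interpretation. At the least favorable configuration, the treated variables add up to at least $z\sqrt m$ with probability about $\alpha$. A random relabeling keeps about $m^2/n$ of them. If $m^2/n\gg\sqrt m$, a slight excess of positive values among those kept is enough to match the observed sum. Otherwise the relabeling has to keep far more clusters than usual. With normal data it can economize by keeping very large values, but the sample runs out of these when $n$ passes $m^2$.

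(iii)~The results for $\cS$ do not depend on its dependent or discrete members. They remain true for the class $X_k=\mu+\sigma_kZ_k$ in Hagemann's Theorem 2.1, where $\sigma_k>0$ and the $Z_k$ are iid from an unknown continuous symmetric distribution. See Lemma~\ref{l:match}(ii). \sqed
\end{remarks}

If the smaller group does not grow, the adjusted level is polynomial in $n$.

\begin{theorem}[Fixed number of treated clusters]\label{t:fixed}
Fix $m$ and let $n\to\infty$. If $0\le d\le m-2$ and $\kappa_\cP(d)<\alpha<\kappa_\cP(d+1)$, then
\[
\balpha_\cP\asymp n^{-(m-d-1)}.
\]
\end{theorem}

By \eqref{eq:kappa}, this gives the exponent for the symmetric class at all but finitely many $\alpha\in(2^{-m},1/2)$. At the 5\% level, $\balpha_\cS$ is of order $n^{-4}$ with five treated clusters and of order $n^{-5}$ with eight.

If both groups grow at the same rate, the ratio of their sizes appears as an exponent.

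\begin{theorem}[Bounded imbalance]\label{t:prop}
If $m\to\infty$ and $n/m\to c\in[1,\infty)$, then
\[
\tfrac12\alpha^{c}\le\liminf\balpha_\cS\le\limsup\balpha_\cN\le1-\Phi(z\sqrt c).
\]
\end{theorem}

The last inequality is the familiar normal approximation \citep{romano1990}. The new part is the first inequality, which limits the damage from every other configuration. The logarithms of the two bounds are equivalent as $\alpha\to0$, so the exponent $c$ is optimal. The upper bound is not always the limit. For $\alpha=.06$ and $c=2$ it is about $.0139$, whereas Proposition~\ref{p:lower} gives $1/81\approx.0123$.

I now turn to power. Suppose the researcher protects against heterogeneity, but the data are in fact homogeneous.

\begin{theorem}[Detection boundary]\label{t:power}
Let $X_k\sim N(\mu+\delta1\{k\le m\},1)$ independently, with $\delta\ge0$. Let $m\to\infty$ and $n/m\to\infty$, and suppose the cutoff satisfies $\log p\sim\log\balpha_\cP$. Put $\delta^*=\sqrt{2L_\cP/m}$. For every $\varepsilon\in(0,1)$,
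\[
P\bigl(\hat p(X)\le p\bigr)\to
\begin{cases}
0&\text{if }\delta\le(1-\varepsilon)\delta^*,\\
1&\text{if }\delta\ge(1+\varepsilon)\delta^*.
\end{cases}
\]
\end{theorem}

For $n\ll m^{3/2}$, the boundary is $\delta^*\sim\sqrt{n/m}\cdot z/\sqrt m$. For $n\ge m^{3/2}$ it is at least of order $m^{-1/4}$, and it continues to grow with $n$. In contrast, the sign-change test of \citet{crs2017} with any fixed matching is valid on $\cS$ and has power against effects of order $m^{-1/2}$. In a strongly unbalanced design, it is therefore better to discard all but $m$ controls and use that test than to keep them and adjust the level.

\begin{example}[Cluster-level estimates]
Suppose each of $q$ large independent clusters yields an estimate, such as a post-period coefficient in a difference-in-differences design. Assume that under the null the estimates, after common centering and scaling, converge to independent normal variables with positive variances. The $p$-value is unaffected by centering and scaling, and the boundary of the rejection region lies in finitely many hyperplanes. The rejection probability therefore converges to its value under the normal limit. Hence $S_\cN(p)$ is the worst-case limiting rejection probability as the clusters grow, and the results above describe the adjustment that this setting requires. \sqed
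\end{example}

\section{Numerical results}\label{s:num}
This section evaluates the bounds of Section~\ref{s:finite} at small sample sizes. No simulation is involved.

\begin{example}[Tabulated adjustments]
Write the cutoff as $j/\binom qm$, so that the test rejects when the observed labeling is among the $j$ most extreme ones. Table~\ref{tb:cut} compares the $j$ implied by Table 1 of \citet{hagemann2019b} with a value that Theorem~\ref{t:upper}(i) proves valid and a value that Proposition~\ref{p:lower} proves invalid. In every row the tabulated value is too large, even for normal data.

\begin{table}[ht]
\caption{Tabulated, provably valid, and provably invalid cutoffs $j$.}\label{tb:cut}
\centering
\begin{tabular}{cccrcccc}\hline
$\alpha$&$m$&$n$&$\binom qm$&tabulated&valid up to&invalid from&size at least\\ \hline
.10&4&12&1,820&19&5&13&$1/8$\\
.05&5&9&2,002&22&4&10&$1/16$\\
.05&5&12&6,188&45&5&13&$1/16$\\
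.05&6&12&18,564&148&25&91&$1/16$\\
.025&6&12&18,564&37&5&13&$1/32$\\
.01&7&12&50,388&65&3&13&$1/64$\\ \hline
\end{tabular}
\end{table}

At the 5\% level, any entry of at least $\binom m4/\binom q4$ has size at least $1/16$. This applies to all 22 entries with $m<n$ and $n\ge9$. It also applies to the entry $.0491$ for $m=n=12$, where the threshold is about $.0466$. \sqed
\end{example}

\begin{example}[Five treated states]
Let $m=5$ and $n=45$. Because $\binom52/\binom{50}2<.01$, an unadjusted permutation test with nominal level 1\% has size at least 25\%, whether or not it is studentized. There are $2{,}118{,}760$ labelings. For the difference in means, rejecting when the observed labeling is among the 17 most extreme gives a valid 5\% test on $\cS$. Rejecting when it is among the 46 most extreme does not give a valid 5\% test even on $\cN$. \sqed
\end{example}

\appendix
\section{Proofs for Section \ref{s:finite}}
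Write $\lambda=m/q$. With the random set $K$ of Section~\ref{s:finite}, define for fixed $y\in\mathbb R^m$
\[
r(y)=P\Bigl(\sum_{i\le m,\ i\notin K}y_i\le0\Bigr).
\]
Under a law in $\cS$, we can write $D^\tau_i=a_i\eta_i$, where $a_i=|D^\tau_i|$ and $\eta$ is uniform on $\{\pm1\}^m$ and independent of $a$. Entries equal to zero are given independent random signs.

\begin{lemma}\label{l:match}
\textup{(i)} The $p$-value $\hat p(X)$ is the average of $r(D^\tau)$ over all matchings $\tau$. Consequently, for $p>0$ and $C>1$,
\begin{equation}\label{eq:markov}
(1-1/C)\,P\bigl(\hat p(X)\le p\bigr)\le\max_\tau P\bigl(r(D^\tau)\le Cp\bigr).
\end{equation}
\textup{(ii)} The supremum of $P(\hat p(X)\le p)$ over a class of laws does not change if their weak limits are added to the class.
\end{lemma}

\begin{proof}
(i) Draw $\tau$ uniformly and independently of $K$. Then $J=K\cup\{\tau(i):i\notin K\}$ is a uniform $m$-subset, and
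\[
\sum_{k\le m}X_k-\sum_{k\in J}X_k=\sum_{i\notin K}D_i^\tau.
\]
This gives the representation. If $\hat p(X)\le p$, Markov's inequality shows that at least a fraction $1-1/C$ of the matchings have $r(D^\tau)\le Cp$. Take expectations to obtain \eqref{eq:markov}.

(ii) The function $\hat p$ counts weak inequalities, so $\{x:\hat p(x)\le p\}$ is open. Apply the portmanteau theorem.
\end{proof}

By part (ii), the examples below may use zero variances and two-point distributions.

\begin{proof}[Proof of Proposition \ref{p:lower}]
Let $X_1,\dots,X_k$ be standard normal and let the other entries be zero. With probability $2^{-k}$, the first $k$ entries are all positive. A set $J$ then contributes to $\hat p$ only if it contains $\{1,\dots,k\}$, and the fraction of such sets is $\binom mk/\binom qk$.

For the studentized statistic $t$, take $X_i=\epsilon^{i-1}Z_i$ for $i\le q$ with iid standard normal $Z_i$. Fix a realization with $Z_1,\dots,Z_k>0$ and let $\epsilon\downarrow0$. Consider a set $J$ that does not contain $\{1,\dots,k\}$, and let $i$ be the smallest missing index.

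If $i=1$, the relabeled statistic tends to $-1$ and the observed statistic tends to $1$. If $i>1$, arrange the relabeled sample so that $X_1,\dots,X_{i-1}$ stay in place. Up to $O(\epsilon^i)$, the observed and relabeled samples are obtained from $(X_1,\dots,X_{i-1},0,\dots,0)$ by putting $\epsilon^{i-1}Z_i$ in a treated and a control position, respectively. The function $t$ is smooth near $(Z_1,0,\dots,0)$. At that point its derivative is $m/((m-1)Z_1)>0$ in the other treated positions and $-m/(nZ_1)<0$ in the control positions.

In both cases the relabeled statistic is strictly smaller than the observed one for small $\epsilon$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}\textup{(i)}]
Let $E_\tau$ be the event that every $d+1$ entries of $D^\tau$ have a positive sum. Then $P(E_\tau)\le\kappa_\cP(d)$.

Suppose $\hat p(X)\le j/\binom qm$. The observed labeling contributes to $\hat p$. Hence at most $j-1$ of the $\binom m{d+1}\binom n{d+1}$ exchanges of $d+1$ treated with $d+1$ control clusters contribute. For uniform $\tau$, the expected number of $(d+1)$-sets of entries of $D^\tau$ with nonpositive sum is therefore at most $(j-1)/\binom n{d+1}$. It follows that $E_\tau$ holds for at least a fraction $1-(j-1)/\binom n{d+1}$ of the matchings. Taking expectations gives the bound on $S_\cP$.

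Kleitman's diameter theorem states that a subset of $\{\pm1\}^m$ with Hamming diameter at most $d<m$ has uniform measure at most the right-hand side of \eqref{eq:kappa}; see \citet{kleitman1966} and \citet{hkp2020}. Given $a$, two sign vectors in $E_\tau$ cannot differ in $d+1$ positions, because their sums over these positions would be negatives of each other. This proves the upper bound on $\kappa_\cS(d)$.

For equality, let the controls be zero. If $d$ is even, let the treated variables be independent random signs. If $d$ is odd, do the same but set $X_m=0$. In both cases $E_\tau$ occurs whenever at most $\lfloor d/2\rfloor$ entries are negative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}\textup{(ii)}]
I use the following consequence of reverse hypercontractivity \citep[Theorem 3.4]{morss2006}. Suppose $(\eta_i,\zeta_i)$, $i\le m$, are independent pairs of uniform signs with correlation $\varrho\in[0,1)$. If $B_1$ and $B_2$ have uniform measure $\beta$, then
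\begin{equation}\label{eq:rh}
P(\eta\in B_1,\ \zeta\in B_2)\ge\beta^{2/(1-\varrho)}.
\end{equation}

Fix $\tau$, condition on $a$, and view $r=r(D^\tau)$ as a function of $\eta$. Let $\eta^K$ agree with $\eta$ on $K$ and with $-\eta$ elsewhere. Then $r=P(a'\eta^K\ge a'\eta\mid\eta)$. The pair $(\eta,\eta^K)$ is exchangeable, so for every $B\subset\{\pm1\}^m$,
\begin{equation}\label{eq:tour}
\ev[r1\{\eta\in B\}]\ge\tfrac12P(\eta\in B,\ \eta^K\in B).
\end{equation}

Suppose $B$ is increasing and has measure $\beta$. For a fixed set $U$, let $g(U)=P(\eta\in B,\eta^U\in B)$. This function is increasing in $U$. To see this, take $i\notin U$ and condition on the other coordinates. Let $f_\pm$ and $\tilde f_\pm$ be the values of $1_B$ at $\eta$ and $\eta^U$ with the $i$th coordinate set to $\pm1$. Adding $i$ to $U$ changes the conditional probability by
\[
\tfrac12(f_+\tilde f_++f_-\tilde f_-)-\tfrac12(f_+\tilde f_-+f_-\tilde f_+)
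=\tfrac12(f_+-f_-)(\tilde f_+-\tilde f_-)\ge0.
\]
The average $g_k$ of $g(U)$ over $|U|=k$ thus satisfies $0\le g_0\le\dots\le g_m=\beta$. Summation by parts gives
\[
P(\eta\in B,\ \eta^K\in B)=\ev g_{|K|}\ge\ev g_{\Bin(m,\rho)}-\beta\Delta_\rho.
\]
If $U$ contains each index independently with probability $\rho$, then $\eta$ and $-\eta^U$ have correlation $1-2\rho$ in each coordinate. Apply \eqref{eq:rh} to $B$ and $-B$ to obtain $\ev g_{\Bin(m,\rho)}\ge\beta^{1/\rho}$. Together with \eqref{eq:tour}, this shows
\begin{equation}\label{eq:lorenz}
\ev[r1\{\eta\in B\}]\ge F(\beta):=\tfrac12\bigl(\beta^{1/\rho}-\beta\Delta_\rho\bigr).
\end{equation}

Order the sign vectors by increasing $r$, breaking ties in favor of more plus signs. Because $r$ is nonincreasing in each coordinate, every initial segment of this order is an increasing set. Among functions $f\colon\{\pm1\}^m\to[0,1]$ with a given mean, $\ev[rf]$ is minimized by a convex combination of the indicators of two consecutive initial segments. Since $F$ is convex, \eqref{eq:lorenz} implies $\ev[rf]\ge F(\ev f)$ for every such $f$.

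Now take $f=P(\hat p\le p\mid a,\eta)$ and let $\beta=P(\hat p\le p)$. Average over $a$, using Jensen's inequality, and then over $\tau$, using Lemma~\ref{l:match}. The result is
\[
p\beta\ge\ev[\hat p\,1\{\hat p\le p\}]\ge F(\beta),
\]
which rearranges to the stated bound.

Finally, the ratio $P(|K|=k)/P(\Bin(m,\rho)=k)$ is log-concave in $k$. If $\rho^m\binom qm\le1$, it is at least one at $k=m$. The set where it is at least one is then an upper interval, so $|K|$ is stochastically larger than $\Bin(m,\rho)$ and $\Delta_\rho=0$.
\end{proof}

\section{Proofs for Section \ref{s:rate}}
Until the end of the proof of Theorem~\ref{t:main}, $m\to\infty$ and $\lambda\to0$. Let $Z$ be a uniform random sign if $\cP=\cS$ and standard normal if $\cP=\cN$. Put $A=\log(n/m)$ and
\[
\psi(y)=\log(1-\lambda+\lambda e^y),\qquad
\pi(y)=\psi'(y)=\frac1{1+e^{A-y}},\qquad
\Lambda(\theta)=\ev\psi(\theta Z).
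\]
Direct calculation gives
\begin{equation}\label{eq:psi}
\tfrac14e^{-|y-A|}\le\psi''(y)\le e^{-|y-A|},\qquad\psi''''=\psi''(1-6\psi'').
\end{equation}
The function $\Lambda$ is strictly convex, $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda'(\theta)=\ev[Z\pi(\theta Z)]$. Let $v\mapsto\theta(v)$ be the inverse of $\Lambda'$ and define
\[
I(v)=v\theta(v)-\Lambda(\theta(v))=\int_0^v\theta(t)\,dt.
\]
The concavity in the next lemma is what makes equal scales least favorable.

\begin{lemma}\label{l:concave}
There is a constant $v_0>0$ such that the following hold for all sufficiently small $\lambda$ and all $0<v\le v_0$.

\textup{(i)} $\theta(v)\le A$, and $\theta(v)/v$ is nonincreasing. Consequently, $u\mapsto I(\sqrt u)$ is concave on $[0,v_0^2]$ and $v\theta(v)/2\le I(v)\le v\theta(v)$.

\textup{(ii)} With $\theta=\theta(v)$, we have $|\ev\pi(\theta Z)-\lambda|\le2v$. Moreover, $\ev[Z^2\pi(\theta Z)]$ and $\ev[\psi(\theta Z)^2]/\theta^2$ are both at most $3\sqrt{\lambda+2v}$.
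\end{lemma}

\begin{proof}
(i) Suppose $Z$ is a random sign. Then $\Lambda'(\theta)/\theta$ is the average of $\psi''$ over $[-\theta,\theta]$. By \eqref{eq:psi}, $\psi''$ is convex on $(-\infty,A-2]$, so this average is nondecreasing for $\theta\le A-2$. Also, $\Lambda'(A-2)\to1/(2+2e^2)>0$.

Suppose $Z$ is normal. Gaussian integration by parts gives $\Lambda'(\theta)/\theta=\ev\psi''(\theta Z)$, whose derivative is
\[
\theta\,\ev\psi''''(\theta Z)=\theta^{-1}\ev[(Z^2-1)\psi''(\theta Z)].
\]
For $0<\theta\le5$, \eqref{eq:psi} shows that $\ev\psi''(\theta Z)$ is at least a constant times $e^{-A}$, while $\ev[\psi''(\theta Z)^2]\le e^{50-2A}$. The left-hand side is therefore positive for large $A$. For $5\le\theta\le A/4$, keep only the contributions from $|Z|<1$ and $2\le Z\le4$ to obtain
\[
\ev[(Z^2-1)\psi''(\theta Z)]\ge-e^{\theta-A}+\tfrac34P(2\le Z\le4)\,e^{2\theta-A}>0.
\]
Hence $\Lambda'(\theta)/\theta$ is nondecreasing for $\theta\le A/4$. Also, $\Lambda'(A/4)\to\ev[Z1\{Z>4\}]>0$.

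In both cases this proves the first assertion for a small enough $v_0$. The derivative of $I(\sqrt u)$ is $\theta(\sqrt u)/(2\sqrt u)$, which gives concavity. Integrating $t\theta(v)/v\le\theta(t)\le\theta(v)$ over $t\in[0,v]$ gives the bounds on $I$.

(ii) Let $b(x)=\{\pi(\theta x)-\pi(-\theta x)\}/2$, which increases in $x\ge0$. Because $\pi(-\theta x)\le\lambda\le\pi(\theta x)$, symmetry and Chebyshev's association inequality give
\[
|\ev\pi(\theta Z)-\lambda|\le\ev b(|Z|)\le\frac{\ev[|Z|b(|Z|)]}{\ev|Z|}=\frac v{\ev|Z|}\le2v.
\]
By Cauchy--Schwarz, $\ev[Z^2\pi(\theta Z)]\le\sqrt{3(\lambda+2v)}$. Finally, $|\psi(y)|\le|y|\max\{\pi(y),\lambda\}$ implies $\psi(y)^2\le y^2(\pi(y)+\lambda)$, which gives the last bound.
\end{proof}

\begin{lemma}\label{l:rate}
Let $M=mI(z/\sqrt m)$. Then $M\sim L_\cP$ and $M/A\to\infty$.
\end{lemma}

\begin{proof}
Let $v=z/\sqrt m$, and note that $\lambda\sim m/n$.

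Suppose $Z$ is a random sign. Then
\[
\Lambda'(\theta)=\frac{\lambda(1-\lambda)\sinh\theta}{1+2\lambda(1-\lambda)(\cosh\theta-1)}.
\]
Since $\cosh\theta-1\le\sinh\theta$, the condition $\Lambda'(\theta)\le v\to0$ forces $\lambda\sinh\theta\to0$. Thus $\Lambda'(\theta)\sim\lambda\sinh\theta$ uniformly on this range. It follows that $\theta(t)\sim\arsinh(t/\lambda)$ uniformly in $0<t\le v$. Integration gives $M\sim m\lambda h_\cS(v/\lambda)\sim L_\cS$.

Suppose $Z$ is normal. By passing to subsequences, assume that $n/m^{3/2}$ is bounded or tends to infinity. In the bounded case, dominated convergence gives
\[
\Lambda'(\theta)=\theta\,\ev\psi''(\theta Z)\sim\lambda\theta e^{\theta^2/2}
\]
uniformly over bounded $\theta>0$. The inverse of $\theta e^{\theta^2/2}$ is $h_\cN'$, so $M\sim m\lambda h_\cN(v/\lambda)\sim L_\cN$.

Now let $n/m^{3/2}\to\infty$. For $\theta\ge1$, the function $t\mapsto-\max\{A-\theta t,0\}-t^2/2$ is maximized at $t_\theta=\min\{\theta,A/\theta\}$, with maximum
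\[
\Gamma(\theta)=
\begin{cases}
\theta^2/2-A,&\theta^2\le A,\\
-A^2/(2\theta^2),&\theta^2>A.
\end{cases}
\]
There is an absolute constant $c_0>0$ such that
\begin{equation}\label{eq:laplace}
c_0e^{\Gamma(\theta)}\le\Lambda'(\theta)\le(1+t_\theta)e^{\Gamma(\theta)}.
\end{equation}
For the lower bound, restrict $\theta\,\ev\psi''(\theta Z)$ to $t_\theta-1/\theta\le Z\le t_\theta$ and use \eqref{eq:psi}. For the upper bound, insert $\pi(y)\le\min\{1,e^{y-A}\}$ in $\ev[|Z|\pi(\theta Z)]$. By strong concavity, the resulting exponent is at most $\Gamma(\theta)-(t-t_\theta)^2/2$.

The solution of $\Gamma(\theta^\circ)=-\frac12\log m$ is
\[
\theta^\circ=
\begin{cases}
\sqrt{2\log(n/m^{3/2})},&n\le m^2,\\
A/\sqrt{\log m},&n>m^2,
\end{cases}
\]
and $t_{\theta^\circ}\to\infty$. Since $\theta\Gamma'(\theta)=t_\theta^2$, multiplying $\theta^\circ$ by $1\pm\varepsilon$ changes $\Gamma$ by an amount of order $t_{\theta^\circ}^2$. Therefore \eqref{eq:laplace} implies
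\[
\Lambda'((1-\varepsilon)\theta^\circ)\ll v\ll\Lambda'((1+\varepsilon)\theta^\circ)
\]
for each $\varepsilon\in(0,1)$. Hence $I(v)=\int_0^v\theta(t)\,dt\sim v\theta^\circ$, and $M\sim z\sqrt m\,\theta^\circ\sim L_\cN$.

The second assertion follows from \eqref{eq:L} for both classes. If $n/m^{3/2}$ is bounded, then $M\asymp n/m=e^A$. If $m^{3/2}\ll n\le m^2$, then $M\gg\sqrt m$ and $A\le\log m$. If $n>m^2$, then $M/A$ is at least of order $\sqrt{m/\log m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix $\varepsilon\in(0,1)$. By Lemma~\ref{l:rate}, it is enough to prove
\begin{equation}\label{eq:goal}
\limsup S_\cP\bigl(e^{-(1+\varepsilon)M}\bigr)<\alpha<\liminf S_\cP\bigl(e^{-(1-\varepsilon)M}\bigr).
\end{equation}
Let $Z_1,\dots,Z_m$ be iid copies of $Z$ and put $\bar\theta=\theta(z/\sqrt m)$. By Lemma~\ref{l:concave}(i),
\begin{equation}\label{eq:thetaM}
M/z\le\bar\theta\sqrt m\le2M/z.
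\end{equation}

I first compare $K$ with independent sampling. For $U\subset\{1,\dots,m\}$ with $|U|=k$,
\begin{equation}\label{eq:w}
P(K=U)=w_k\lambda^k(1-\lambda)^{m-k},\qquad
w_k=\frac{P(\Bin(n,\lambda)=m-k)}{P(\Bin(q,\lambda)=m)}.
\end{equation}
The two binomial distributions have means $m-\lambda m$ and $m$, and both variances are equivalent to $m$. The local limit theorem gives, uniformly in $k$,
\begin{equation}\label{eq:llt}
w_k=\exp\{-(k-\lambda m)^2/(2m)\}+o(1).
\end{equation}

\emph{Step 1: the second inequality in \eqref{eq:goal}.}
Let $X_i=Z_i$ for $i\le m$ and let the controls be zero. Eventually $w_k\le2$ for all $k$, so the exponential Markov inequality gives
\[
\hat p(X)\le2\exp\Bigl\{-\bar\theta\sum_iZ_i+\sum_i\psi(\bar\theta Z_i)\Bigr\}.
\]
The second sum has mean $m\Lambda(\bar\theta)$. By Lemma~\ref{l:concave}(ii) and \eqref{eq:thetaM}, its variance is $o(m\bar\theta^2)=o(M^2)$. With $W=m^{-1/2}\sum_iZ_i$, this yields
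\[
\log\hat p(X)\le-M-\bar\theta\sqrt m\,(W-z)+o_P(M).
\]
If $W\ge z-\varepsilon z/4$, the middle term is at most $\varepsilon M/2$. By the central limit theorem, the limit inferior in \eqref{eq:goal} is at least $1-\Phi(z-\varepsilon z/4)>\alpha$.

\emph{Step 2: reduction of the first inequality to one sample.}
Choose $z<z_1<z_2$ with $(z_2/z)^2<1+\varepsilon/2$. I show below that for every triangular array $\sigma_1\ge\dots\ge\sigma_m\ge0$, the vector $Y=(\sigma_iZ_i)_{i\le m}$ satisfies
\begin{equation}\label{eq:onesample}
\liminf P\Bigl(r(Y)\ge\frac{e^{-(1+\varepsilon/2)M}}{2M}\Bigr)\ge\Phi(z_1).
\end{equation}
Because the array is arbitrary, \eqref{eq:onesample} then holds uniformly in the scales.

Up to the order of its entries, which does not affect $r$, each $D^\tau$ has the form of $Y$. This holds unconditionally for $\cN$ and conditionally on $a$ for $\cS$. Eventually $Me^{-(1+\varepsilon)M}$ is smaller than the bound in \eqref{eq:onesample}. Thus \eqref{eq:markov} with $C=M$ shows that the limit superior in \eqref{eq:goal} is at most $1-\Phi(z_1)<\alpha$.

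\emph{Step 3: a change of measure.}
By Lemma~\ref{l:rate}, there are integers $\ell\to\infty$ with $\ell\le\sqrt m$ and $\ell\log(1/\lambda)=o(M)$. Let $s^2=\sum_{i>\ell}\sigma_i^2$. Call the scales \emph{regular} if $s>\sqrt\ell\,\sigma_\ell$. Along subsequences, we may assume that they are always regular or never regular.

For $i>\ell$, put $v_i=z_2\sigma_i/s$ in the regular case and $v_i=0$ otherwise, and let $\theta_i=\theta(v_i)$. Then
\[
\max_{i>\ell}v_i\le z_2/\sqrt\ell\to0,\qquad\sum_{i>\ell}v_i^2\le z_2^2.
\]
For $i\le\ell$, let $\xi_i=1\{Z_i>0\}$. For $i>\ell$, draw $\xi_i\in\{0,1\}$ independently given $\mathbf Z=(Z_1,\dots,Z_m)$, with success probability $\pi(\theta_iZ_i)$. The pairs $(Z_i,\xi_i)$ are independent across $i$. Let $K^*=\{i:\xi_i=1\}$ and let $Q(\cdot\mid\mathbf Z)$ be its conditional law. I need three properties of $K^*$.

(a) \emph{Its size is typical.} By Lemma~\ref{l:concave}(ii),
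\[
\bigl|\ev|K^*|-\lambda m\bigr|\le\ell+2\sum_{i>\ell}v_i=O(\sqrt m).
\]
The variance of $|K^*|$ is at most $m$. Hence \eqref{eq:llt} gives $P(w_{|K^*|}\ge1/M)\to1$.

(b) \emph{Its likelihood ratio is small enough.} We have
\[
G:=\log\frac{Q(K^*\mid\mathbf Z)}{\lambda^{|K^*|}(1-\lambda)^{m-|K^*|}}
\le\ell\log\frac1\lambda+\sum_{i>\ell}\bigl\{\xi_i\theta_iZ_i-\psi(\theta_iZ_i)\bigr\}.
\]
The last sum has mean $\sum_{i>\ell}I(v_i)$. By concavity of $u\mapsto I(\sqrt u)$ and $I(0)=0$,
\[
\sum_{i>\ell}I(v_i)\le mI(z_2/\sqrt m)\le(z_2/z)^2M.
\]
By Lemma~\ref{l:concave}(ii), the variance of the sum is $o(\sum_i\theta_i^2)$. Lemma~\ref{l:concave}(i) gives $\theta_i\le\bar\theta\max\{1,v_i\sqrt m/z\}$, so
\[
\sum_i\theta_i^2\le m\bar\theta^2(1+z_2^2/z^2)=O(M^2).
\]
Chebyshev's inequality now yields $P(G\le(1+\varepsilon/2)M)\to1$.

(c) \emph{It matches the observed statistic.} Let $R=\sum_{i\notin K^*}Y_i$. I claim that there is an event $H$, determined by $\mathbf Z$, with $\liminf P(H)\ge\Phi(z_1)$ and $P(H\cap\{R>0\})\to0$. By construction,
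\begin{equation}\label{eq:R}
R\le-\sigma_\ell\sum_{i\le\ell}\max\{-Z_i,0\}+\sum_{i>\ell}(1-\xi_i)\sigma_iZ_i.
\end{equation}

In the regular case, $\tilde W=\sum_{i>\ell}\sigma_iZ_i/s$ is asymptotically standard normal. The variable $\sum_{i>\ell}\xi_i\sigma_iZ_i/s$ has mean $\sum_{i>\ell}\sigma_iv_i/s=z_2$ and variance at most $\max_i\ev[Z^2\pi(\theta_iZ)]\to0$. Thus $R/s\le\tilde W-z_2+o_P(1)$, and we can take $H=\{\tilde W\le z_1\}$.

In the other case, let $H$ be the whole sample space. If $\sigma_\ell=0$, then $R\le0$. If $\sigma_\ell>0$, the first term in \eqref{eq:R} equals $-\ell\sigma_\ell(\ev|Z|/2+o_P(1))$. Here the $\xi_i$ with $i>\ell$ are independent of $\mathbf Z$, so the second term has mean zero and variance at most $s^2\le\ell\sigma_\ell^2$. Hence $P(R>0)\to0$.

\emph{Step 4: conclusion.}
Given $\mathbf Z$, call a value of $K^*$ \emph{good} if it satisfies $w_{|K^*|}\ge1/M$, $G\le(1+\varepsilon/2)M$, and $R\le0$. By (a)--(c) and Markov's inequality, $Q(\text{good}\mid\mathbf Z)\ge1/2$ on $H$, except on an event whose probability tends to zero. Whenever this inequality holds, \eqref{eq:w} gives
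\[
r(Y)\ge\sum_{U\text{ good}}w_{|U|}\lambda^{|U|}(1-\lambda)^{m-|U|}
\ge\frac{e^{-(1+\varepsilon/2)M}}M\,Q(\text{good}\mid\mathbf Z)
\ge\frac{e^{-(1+\varepsilon/2)M}}{2M}.
\]
This proves \eqref{eq:onesample} and therefore \eqref{eq:goal}. The least favorable configurations in the theorem are those used in Step 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fixed}]
By Theorem~\ref{t:upper}(i), the cutoff $j/\binom qm$ is valid for
\[
j=1+\Bigl\lfloor\bigl(1-\kappa_\cP(d)/\alpha\bigr)\binom n{d+1}\Bigr\rfloor.
\]
This cutoff is of order $n^{-(m-d-1)}$, which gives the lower bound on $\balpha_\cP$.

For the upper bound, choose a possible law of $D^\tau$ under which the $d+2$ smallest entries have a positive sum with probability greater than $\alpha$. Give this law to the treated variables and let the controls be zero. On that event, every set of at least $d+2$ treated variables has a positive sum. Therefore
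\[
\hat p(X)\le P(|K|\ge m-d-1)\le\binom m{d+1}\lambda^{m-d-1},
\]
and $\balpha_\cP$ cannot exceed the right-hand side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:prop}]
Fix $\rho<1/(1+c)$. In probability, $|K|/m\to1/(1+c)$ and $\Bin(m,\rho)/m\to\rho$. Hence $\Delta_\rho\to0$. Theorem~\ref{t:upper}(ii) shows that every fixed $p<\frac12\alpha^{(1-\rho)/\rho}$ is eventually valid on $\cS$. Let $\rho\uparrow1/(1+c)$ to obtain the first inequality.

For the last inequality, let the treated variables be iid standard normal and let the controls be zero. Put $W=m^{-1/2}\sum_{i\le m}X_i$. Given $X$, the sum $\sum_{k\in J}X_k$ over a uniform $m$-subset has mean $\lambda\sqrt m\,W$ and variance $\lambda(1-\lambda)m(1+o_P(1))$. Since $\max_i|X_i|=o_P(\sqrt m)$, the central limit theorem for simple random sampling \citep{hajek1960} gives
\[
\hat p(X)=1-\Phi(\sqrt c\,W)+o_P(1).
\]
The limiting rejection probability exceeds $\alpha$ at every $p>1-\Phi(z\sqrt c)$.
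\end{proof}

\begin{proof}[Proof of Theorem \ref{t:power}]
Assume $\mu=0$. The test has level $p$ when the $X_k$ are iid standard normal. By the Neyman--Pearson lemma, its power is at most $\Phi(\delta\sqrt m-z_p)$. Theorem~\ref{t:main} gives $z_p\sim\sqrt{2L_\cP}\to\infty$, which proves the first claim.

The $p$-value is nonincreasing in each treated observation. For the second claim it therefore suffices to take $\delta=(1+\varepsilon)\delta^*$. Lemmas~\ref{l:concave} and \ref{l:rate} give $\delta^2=O(A/\sqrt m)$, so $\lambda e^{\delta^2}\to0$. Put $u_k=\delta X_k-\delta^2/2$. By Markov's inequality,
\[
\hat p(X)\le V\exp\Bigl(-\sum_{k\le m}u_k\Bigr),\qquad
V=\binom qm^{-1}\sum_{|J|=m}\exp\Bigl(\sum_{k\in J}u_k\Bigr).
\]
We have $\ev e^{u_k}=e^{\delta^2}$ for treated clusters and $\ev e^{u_k}=1$ for controls. The hypergeometric moment generating function is at most the binomial one \citep[Theorem 4]{hoeffding1963}. Hence
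\[
\ev V=\ev e^{\delta^2|K|}\le\bigl(1+\lambda(e^{\delta^2}-1)\bigr)^m
\le\exp\bigl(m\delta^2\lambda e^{\delta^2}\bigr)=e^{o(m\delta^2)}.
\]
Also, $\sum_{k\le m}u_k=m\delta^2/2+O_P(\delta\sqrt m)$ and $m\delta^2\to\infty$. It follows that
\[
\log\hat p(X)\le-(1+\varepsilon)^2L_\cP\,(1+o_P(1)),
\]
which is below $\log p$ with probability tending to one.
\end{proof}

\end{document}
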